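\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openquestion}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathbf e}
\newcommand{\I}{\mathcal I}
\newcommand{\Nver}{N_{\mathrm{ver}}}
\newcommand{\Next}{N_{\mathrm{ext}}}
\newcommand{\Ncov}{N_{\mathrm{cov}}}
\newcommand{\Pif}{\Pi_f(\tfrac1q\Z/\Z)}

\title[Almost all cyclic group facets have non-extreme interpolations]
{Almost all cyclic group facets have non-extreme interpolations in the
Gomory--Johnson infinite group problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
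We prove that for every fixed rational right-hand side, only a proportion
$O(1/\varphi(q))$ of the facets of the master cyclic group polyhedron of
order~$q$ interpolate to extreme functions of the Gomory--Johnson infinite
group problem. The proof shows that there are at least $2^{q-o(q)}$ facets, and
that all but an exponentially small proportion of them have an extreme
interpolation under only boundedly many automorphisms of the group.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction and statement of results}

\subsection{Group relaxations and interpolation}
Let $G$ be $\frac1q\Z$ or $\R$, and let $f\in G$ with $0<f<1$. The finite group
relaxation of Gomory \cite{gom} and the infinite group relaxation of Gomory and
Johnson \cite{gj} replace a row of a simplex tableau by the system
\[
 \sum_{r\in G/\Z} r\,y(r)=f+\Z,\qquad
 y\colon G/\Z\to\Z_+\ \text{ of finite support.}
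\]
We use the notation of K\"oppe and Zhou \cite{kz} and write $R_f(G/\Z)$ for the
convex hull of its solutions. A function $\pi\colon G/\Z\to\R_+$ is
\emph{valid} if every solution satisfies $\sum_r\pi(r)y(r)\ge1$. A valid
function is \emph{minimal} if no other valid function lies below it, and
\emph{extreme} if it is not the midpoint of two different valid functions.

For $G=\frac1q\Z$ the minimal functions form a polytope $\Pif$. Its vertices
are the extreme functions, that is, the nontrivial facets of the master cyclic
group polyhedron. The piecewise linear interpolation of a vertex is minimal for
$R_f(\R/\Z)$, and every continuous piecewise linear extreme function with
breakpoints in $\frac1q\Z$ is the interpolation of a vertex \cite{gj}. The
\emph{vertex filtering search} of \cite{kz} therefore lists all vertices and
discards those whose interpolation is not extreme.

Let $\Nver(q,f)$ be the number of vertices of $\Pif$, and let $\Next(q,f)$ be
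the number of those whose interpolation is extreme for $R_f(\R/\Z)$. We call
\[
 \nu(q,f):=\Next(q,f)/\Nver(q,f)
\]
the \emph{survival rate}. This paper asks what happens to it as the grid is
refined. Does a positive proportion of the facets of the finite problem remain
extreme in the infinite problem?

\subsection{Earlier work on the finite group problem}
Gomory \cite{gom} tabulated the vertices for small groups and showed that group
automorphisms carry vertices to vertices. Gomory and Johnson \cite{gj} proved
that the number of vertices grows at least exponentially in~$q$. The
computations in \cite[section 2.3]{kz} reach $q=31$, where there are
$1\,216\,944$ vertices. Since $\Pif$ has dimension about $q/2$ and about
$q^2/6$ facets \cite{sj}, the Upper Bound Theorem gives only
$\Nver\le q^{O(q)}$. For the related cone of subadditive functions, which has
no symmetry condition, Brower, McDonough and O'Neill \cite{bmo} constructed
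faces with exponentially many rays.

\subsection{Earlier work on the infinite group problem}
A vertex with two slopes always survives, by the Two Slope Theorem \cite{gj}.
Dey, Richard, Li and Miller \cite{drlm} exhibited a vertex that does not.
Basu, Hildebrand and K\"oppe \cite{bhk} identified the exact condition for
survival: every interval of the grid must be \emph{covered}
(Theorem~\ref{thm:covered} below). K\"oppe and Zhou \cite[section 2.5]{kz} ran
the filter for $10\le q\le27$ and saw the percentage of survivors fall. This
was one of their reasons for developing other search strategies.

Later results show that extreme functions are plentiful in other senses. They
can have any number $k\ge2$ of slopes \cite{bcdp}. For rational $f$ they are
dense among the continuous minimal functions \cite{bhm}, and every vertex of
$\Pif$ is the restriction of one of them \cite{kzinject}. These constructions
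are free to refine the grid, so they give no information on $\nu(q,f)$. We know
of no earlier asymptotic result on the survival rate.

\subsection{New counting arguments; outline of the paper}
The exponential growth rates of $\Next$ and $\Nver$ are both unknown, and we do
not compare them directly. Instead we use the fact that an automorphism
$x\mapsto gx$ preserves the polytope but changes which grid points are
neighbors. Each vertex can thus be interpolated in $\varphi(q)$
\emph{directions} $g$, where $\varphi$ is Euler's function. We show that a
typical vertex survives in only boundedly many of them.
Section~\ref{sec:triples} sets up this language.

\subsubsection{Section~\ref{sec:volume}: Counting by volume}
The normal cones of the vertices have disjoint interiors, so few vertices can
have large cones. This gives a bound of about $2^q$ for vertices determined by
additivity relations that all pass through a small set of points. We list
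three features of such relations, each of which lowers the base of this bound.

\subsubsection{Section~\ref{sec:many}: Construction of many vertices}
We show that the base $2$ is attained. The construction forces $\pi$ to be a
strictly convex quadratic near the origin. The remaining values can then be
taken from dual solutions of transportation problems.

\subsubsection{Section~\ref{sec:directions}: Covering in many directions}
This is the main step. If a vertex is covered in many directions, then in one
of them the covering yields a system of relations with one of the three
features. Such vertices are therefore exponentially rare.
Section~\ref{sec:average} concludes by averaging over the directions.

\subsection{Summary of new results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $q$ and every divisor
$b>1$ of $q$,
\[
 \frac1{\varphi(b)}\sum_{\substack{0<a<b\\ \gcd(a,b)=1}}\nu\Bigl(q,\frac ab\Bigr)
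 \le\frac{C}{\varphi(q)}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}[\rm(1)]
\item Fix a rational $f\in(0,1)$ with denominator $b$. As $q\to\infty$ through
the multiples of $b$,
\[
 \nu(q,f)\le C\,\frac{\varphi(b)}{\varphi(q)}=O\Bigl(\frac{\log\log q}{q}\Bigr).
\]
\item For every $q$, summing over $f=\frac1q,\dots,\frac{q-1}q$, we have
\[
 \sum_f\Next(q,f)\le\frac{C}{\varphi(q)}\sum_f\Nver(q,f).
\]
\end{enumerate}
\end{corollary}

So the decline observed in \cite{kz} continues to zero. For fixed $f$, the
vertex filtering search examines $\Omega(\varphi(q))$ vertices for each
function that it outputs. Theorem~\ref{thm:main} follows from the next two
results, which hold uniformly in~$f$.

\begin{theorem}\label{thm:count}
We have $2^{\,q-O(q^{2/3}\log q)}\le \Nver(q,f)\le 6^{q/2}$.
\end{theorem}

\begin{theorem}\label{thm:directions}
There are absolute constants $\epsilon,\delta>0$ and $D$ with the following
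property. If $q$ is large enough, then all but at most $(2-\delta)^q$ vertices
of $\Pif$ have more than $\epsilon q$ uncovered intervals in all but at most
$D$ directions.
\end{theorem}

The proof shows that a typical vertex is far from passing the filter.
Theorem~\ref{thm:main} remains true if we count as a survivor every vertex
whose uncovered intervals have total length at most~$\epsilon$.

\section{Tight triples, covered intervals and directions}
\label{sec:triples}

\subsection{The triple system}
We identify $\frac1q\Z/\Z$ with $\Z_q=\Z/q\Z$ and write $\pi_x=\pi(x/q)$ and
$t=qf$. The \emph{mirror image} of $x\in\Z_q$ is $\bar x=t-x$. A \emph{triple}
is a multiset $T=(x,y,z)$ of elements of $\Z_q$ with $x+y+z=t$.

\begin{theorem}[Gomory \cite{gom}; see \cite{sj} for this form]
The polytope $\Pif$ is defined by $\pi_0=0$, the symmetry conditions
$\pi_x+\pi_{\bar x}=1$ for all $x$, and
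\begin{equation}\label{eq:triple}
 \pi_x+\pi_y+\pi_z\ge1\qquad\text{for all triples }(x,y,z).
\end{equation}
\end{theorem}

Given symmetry, \eqref{eq:triple} is the subadditivity condition
$\pi_x+\pi_y\ge\pi_{x+y}$. It implies $\pi\ge0$, because
$q\pi_x\ge\pi_0=0$. A triple is \emph{tight} for $\pi$ if \eqref{eq:triple}
holds with equality. The triples $(x,\bar x,0)$ are always tight.

\subsection{Covered intervals}
We recall some notions from \cite[section 3.1]{kz}, with all coordinates
multiplied by $q$ and read modulo~$q$. The lines $x\in\Z$, $y\in\Z$ and
$x+y\in\Z$ cut the plane into the triangles of a complex $\Delta\mathcal P$. A
face of this complex is \emph{additive} if $\pi_x+\pi_y=\pi_{x+y}$ at each of
its vertices $(x,y)$. Its \emph{projections} are its images under the maps $x$,
$y$ and $x+y$. A triangle projects onto three unit intervals. An edge projects
onto one point and two unit intervals, and if it is additive it is said to
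\emph{connect} these intervals. A unit interval is \emph{covered} if a chain of
such connections, possibly empty, leads from it to a projection of an additive
triangle.

\begin{theorem}[{Basu--Hildebrand--K\"oppe \cite{bhk}; see
\cite[section 3.1]{kz}}]\label{thm:covered}
The interpolation of a vertex of $\Pif$ is extreme for $R_f(\R/\Z)$ if and only
if all $q$ unit intervals are covered.
\end{theorem}

\subsection{Directions and links}
A \emph{direction} is a unit $g$ of the ring $\Z_q$. Put $\pi^g_x=\pi_{gx}$.
The map $\pi\mapsto\pi^g$ is a linear isomorphism from the polytope with
right-hand side $t$ onto the polytope with right-hand side $g^{-1}t$. A
\emph{$g$-interval} $[x,x+g]$ is a pair of \emph{endpoints} $x$ and $x+g$. It
is \emph{covered} for $\pi$ if $[g^{-1}x,g^{-1}x+1]$ is covered for~$\pi^g$.

\begin{definition}
The $g$-intervals $[x,x+g]$ and $[y-g,y]$ are joined by a \emph{link} with
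\emph{pivot} $z$ if $(x,y,z)$ and $(x+g,y-g,z)$ are tight triples.
\end{definition}

The links with pivot $0$ join each interval $I=[x,x+g]$ to its mirror image
$\bar I=[\bar x-g,\bar x]$. We use the covering property only through the
following lemma.

\begin{lemma}\label{lem:links}
Let $\I$ be a set of $g$-intervals that is closed under links and contains a
covered interval. Then some link between members of $\I$ has a pivot that is an
endpoint of a member of~$\I$.
\end{lemma}

\begin{proof}
We may assume $g=1$. An additive diagonal edge from $(x,y)$ to $(x+1,y-1)$ is a
link between the two intervals that it connects. An additive horizontal edge
from $(x,z)$ to $(x+1,z)$ gives a link with pivot $z$ between $[x,x+1]$ and the
mirror image of $[x+z,x+z+1]$. Vertical edges are analogous. Since $\I$ is
closed under mirror images, it is closed under all connections by additive
edges. Hence it contains one projection of an additive triangle, and then all
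three, because the edges of the triangle connect them.

Write the vertices of this triangle as $(x,y)$, $(x+\tau,y)$, $(x,y+\tau)$ with
$\tau=\pm1$. Its horizontal edge gives a link at the first projection with
pivot $y$, and $y$ is an endpoint of the second projection.
\end{proof}

\section{Counting vertices by volume}
\label{sec:volume}

Bounding a number of faces through the volumes of integral simplices or cones
is a known method; see \cite{ziegler} for $0/1$-polytopes and \cite{bdehn} for
normal cones. We need a weighted version.

\subsection{Normal cones}
Let $S_0$ consist of $0$, $t$ and the at most two points with $x=\bar x$. The
other points form $n\le q/2$ pairs $\{x,\bar x\}$. Give each pair its own
coordinate of $\R^n$, and let $\e_x$ and $\e_{\bar x}=-\e_x$ be the two signed
unit vectors of that coordinate. Put $\e_x=0$ for $x\in S_0$, and put
$\e_T=\e_x+\e_y+\e_z$ for a triple $T=(x,y,z)$. Note that $\e_T=0$ if $0$ is
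an entry of $T$.

The values of a minimal function on $S_0$ are fixed. We identify it with the
point $p\in\R^n$ such that $\pi_x=\frac12+\langle\e_x,p\rangle$ for
$x\notin S_0$. Then \eqref{eq:triple} bounds $\langle\e_T,p\rangle$ from below
by a constant. The inner normal cone of a vertex is generated by the vectors
$\e_T$ of its tight triples. These cones are $n$-dimensional, and those of
different vertices have disjoint interiors.

We call triples \emph{independent} if their vectors are linearly independent. A
\emph{basis} of a vertex is a family of $n$ independent tight triples. If
$v_1,\dots,v_n\in\Z^n$ are linearly independent, then for every norm on $\R^n$
\begin{equation}\label{eq:cone}
 \int_{\operatorname{cone}(v_1,\dots,v_n)}\exp(-\|w\|)\,dw\ \ge\
 \prod_{i=1}^n\frac1{\|v_i\|}.
\end{equation}
To see this, substitute $w=\sum\lambda_iv_i$, and use
$\lvert\det(v_1,\dots,v_n)\rvert\ge1$ and $\|w\|\le\sum\lambda_i\|v_i\|$.

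Call $\pi$ \emph{periodic} if $\pi_z=0$ for some $z\ne0$.

\begin{prop}\label{prop:upper}
The polytope $\Pif$ has at most $6^{q/2}$ vertices, and at most $q\,6^{q/4}$ of
them are periodic.
\end{prop}

\begin{proof}
For the $\ell_1$-norm, the integral of $\exp(-\|w\|)$ over $\R^n$ is $2^n$. By
\eqref{eq:cone}, each normal cone contributes at least $3^{-n}$. This gives the
first bound.

If $\pi_z=0$, then $\pi_{x+z}\le\pi_x$ for all $x$, so $\pi$ is constant on the
cosets of the subgroup generated by~$z$. A periodic vertex is therefore the
pullback of a minimal function on a proper quotient group, and this function
must itself be a vertex. There are fewer than $q$ such quotients, each cyclic
of order at most $q/2$.
\end{proof}

\subsection{Cores and weights}
A \emph{core} is a set $S\subseteq\Z_q$ with $S_0\subseteq S=\bar S$. The
following notions refer to a given core.

The \emph{length} of a triple is the number of its entries outside $S$, counted
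with multiplicity. If there is no such entry, we define the length to be~$1$.
Two triples of length $2$ are \emph{opposite} if, for some $x\notin S$, one has
the entry $x$ and the other has the entry $\bar x$. Suppose that a basis has
$n_1$ triples of length $1$ and $n_3$ triples of length~$3$, and let $k$ be the
largest number of disjoint opposite pairs in it. Its \emph{weight} is
\[
 2^{-n_1-k}\,(3/2)^{n_3}.
\]

For a direction $g$, the set $\Z_q\setminus S$ splits into at most $|S|$
maximal progressions with difference $g$, which we call \emph{$g$-runs}. A
basis is \emph{one-sided} if it has no triple of length $3$ and, for some
direction $g$, there is a union $Z$ of $g$-runs such that
$Z\cup\bar Z=\Z_q\setminus S$ and no triple of the basis has an entry in~$Z$.

For $0<\xi\le1$ define
\[
 \theta(\xi)=(1+3\xi)\,(4\mathrm e/\xi^2)^{\xi}.
\]
Then $\theta(\xi)\to1$ as $\xi\to0$.

\begin{lemma}\label{lem:volume}
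Let $0<\xi\le1$ and $W>0$.
\begin{enumerate}[\rm(a)]
\item At most $(2\theta(\xi))^q\,W$ vertices have a basis of weight at most $W$
with respect to some core of size at most $\xi q$.
\item At most $q\,(\sqrt2\,\theta(\xi))^q$ vertices have a one-sided basis with
respect to some core of size at most $\xi q$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $(\mathrm e/\xi)^{\xi q}$ cores $S$ of size at most $\xi q$.
Fix one. Use the weighted $\ell_1$-norm with coefficient $\xi$ on the
coordinates that belong to $S$ and coefficient $1$ on the others. A triple of
length $\ell$ has $\|\e_T\|\le(1+3\xi)\ell$.

(a) If $T$ and $T'$ are opposite, then $\|\e_T+\e_{T'}\|\le2(1+3\xi)$, because
$\e_x$ and $\e_{\bar x}$ cancel. The vector $\e_T+\e_{T'}$ splits the cone of
the basis into two simplicial cones, in which it replaces $\e_T$ and $\e_{T'}$
respectively. Doing this for $k$ disjoint opposite pairs gives $2^k$ cones with
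disjoint interiors. The generators of each obey the same norm bounds as the
original basis. The product of the lengths in the basis is
$2^{n-n_1}(3/2)^{n_3}$. By \eqref{eq:cone}, the normal cone therefore
contributes at least $(2(1+3\xi))^{-n}/W$ to the integral of $\exp(-\|w\|)$.
The whole integral is at most $2^n\xi^{-\xi q}$. Summing over the cores and
using $4^n\le2^q$ gives the claim.

(b) Given $S$, there are at most $q\,2^{\xi q}$ choices of $Z$. The cone of the
basis lies in the region where $\langle\e_x,w\rangle\le0$ for all $x\in Z$.
This prescribes the sign of every coordinate that does not belong to~$S$, so
the integral over the region is at most $(2/\xi)^{\xi q}$. Each vertex
contributes at least $(2(1+3\xi))^{-n}$. Now sum over $S$ and $Z$.
\end{proof}

\section{Construction of many vertices}
\label{sec:many}

If the values $\pi_d$ for small $d$ are regarded as constants, the inequalities
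$\pi_{x+d}-\pi_x\le\pi_d$ define a polyhedron of Lipschitz functions. Gordon
and Petrov \cite{gp} proved that the Lipschitz polytope of a generic metric on
$n+1$ points has $\binom{2n}n$ vertices; see also \cite{ggp}. This suggests the
count $4^{q/2}$. The staircases that we use are the classical bases of
transportation problems with the Monge property \cite{hoffman}.

The additional difficulty here is that the values $\pi_d$ are variables too,
and they may degenerate at a vertex. We prevent this by making the degeneration
depend on a single linear functional.

\subsection{Construction of a family of additivity patterns}
Let $q$ be large. Using the direction $-1$ if necessary, we may assume
$q/2\le t<q$. Put
\[
 m=\lfloor q^{1/3}\rfloor,\qquad K=16m,\qquad M=30K,
\]
and define three \emph{zones}, which are intervals of integers:
\begin{gather*}
 J_0=[M,\,M+6K^2],\qquad J_1=[2M+6K^2,\,\tfrac t2-M],\\
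 J_2=[t+M,\,\tfrac{t+q}2-M].
\end{gather*}
The last one may be empty. The zones and their mirror images are at cyclic
distance at least $M$ from each other, from $0$ and from $t$. Also
$|J_1|+|J_2|\ge q/2-O(m^2)$.

A \emph{pattern} is a set of arcs $x\to y$ from \emph{sources} to \emph{sinks},
built in the following steps.

\smallskip
\emph{Step 0: the ladder in $J_0$.} Let $a_d=M+6Kd$. For $1\le d\le K-1$, take
the arcs
\[
 a_d-d\to a_d,\qquad a_d-d\to a_d+1.
\]
For $1\le d\le K-2$, take the arcs
\begin{align*}
 a_d-2K&\to a_d, & a_d-2K&\to a_{d+1},\\
 a_d+1-4K&\to a_d+1, & a_d+1-4K&\to a_{d+1}+1.
\end{align*}
The ladder is the same in all patterns. Steps 1 and 2 are carried out
independently in each zone $J\in\{J_1,J_2\}$.

\smallskip
\emph{Step 1: sources and sinks.} Let $k=\lfloor|J|/2m\rfloor$. If $k<5$, leave
$J$ unused. Otherwise cut an initial part of $J$ into consecutive windows
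$W_1,\dots,W_k$ of $2m$ points, and mark $m$ points in each window. In $W_1$,
$W_2$, $W_{k-1}$ and $W_k$ mark the first $m$ points. In the other windows the
choice is free. The sources $x_1<\dots<x_N$ are the marked points of
$W_1,\dots,W_{k-2}$, and the sinks $y_1<\dots<y_N$ are the unmarked points of
$W_3,\dots,W_k$. Here $N=m(k-2)$.

\smallskip
\emph{Step 2: the staircase.} Choose a lattice path from $(1,1)$ to $(N,N)$
with steps $(1,0)$ and $(0,1)$ that visits $(m,m),(2m,2m),\dots,(N,N)$. Take
the arc $x_i\to y_j$ for each point $(i,j)$ of the path. The window of $y_j$
comes one, two or three places after that of $x_i$, so these arcs satisfy
\begin{equation}\label{eq:short}
 0<y_j-x_i<8m=K/2.
\end{equation}

\smallskip
Steps 1 and 2 allow at least $\binom{2m}m^{2k-8}$ choices in the zone $J$.

\subsection{Properties of functions satisfying the patterns}
For a pattern $\sigma$, let $F_\sigma$ be the face of $\Pif$ on which
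$\pi_x+\pi_{y-x}=\pi_y$ for all arcs $x\to y$ of $\sigma$. Define the linear
functional
\[
 \beta(\pi)=\tfrac12(\pi_{10K}-\pi_{8K}-\pi_{4K}+\pi_{2K}).
\]
The next three lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:quadratic}
For every $\pi\in F_\sigma$ there are real numbers $\alpha_0,\alpha_1$ such
that $\pi_d=\alpha_0+\alpha_1d+\beta(\pi)d^2$ for $1\le d\le K$.
\end{lemma}

\begin{lemma}\label{lem:feasible}
Every face $F_\sigma$ contains a function $\pi$ with $\beta(\pi)>0$.
\end{lemma}

\begin{lemma}\label{lem:distinct}
A function $\pi$ with $\beta(\pi)>0$ lies in $F_\sigma$ for at most one
pattern~$\sigma$.
\end{lemma}

\subsection{Result: The number of vertices}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The upper bound is in Proposition~\ref{prop:upper}. For the lower bound, choose
in each face $F_\sigma$ a vertex that maximizes $\beta$. By
Lemmas~\ref{lem:feasible} and~\ref{lem:distinct}, these are distinct vertices
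of $\Pif$. The two values of $k$ add up to at least $q/4m-O(m)$, and
$\binom{2m}m\ge4^m/(2m+1)$. Hence
\[
 \log_2\Nver(q,f)\ge\Bigl(\frac q{2m}-O(m)\Bigr)\bigl(2m-\log_2(2m+1)\bigr)
 \ge q-O(q^{2/3}\log q).\qedhere
\]
\end{proof}

Functions with two or three slopes dominate the shooting experiments; see
\cite{gje} and \cite[section 1.3]{kz}. They are nevertheless a small minority
of the vertices.

\begin{corollary}
The proportion of vertices of $\Pif$ with at most three slopes is at most
$(\sqrt3/2+o(1))^q$.
\end{corollary}

\begin{proof}
An interval and its mirror image have the same slope, so there are at most
$3^{q/2+1}$ ways to partition the intervals into at most three slope classes.
Given the partition, the conditions $\pi(f)=1$ and $\pi(1)=0$ are two
independent equations for the slopes. Their solutions lie on a line, and a line
contains at most two vertices. Now apply Theorem~\ref{thm:count}.
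\end{proof}

\section{Vertices that are covered in many directions}
\label{sec:directions}

\subsection{Choice of constants}
Since $\theta(\xi)\to1$ as $\xi\to0$, we can choose positive constants
$\rho,\eta,\gamma,\epsilon$, in this order, such that
\begin{subequations}
\begin{align}
 \rho&\le1/2, & \theta(2\rho)&<\sqrt2, \label{eq:rho}\\
 \eta&\le\rho/14, & \theta(7\eta)\,2^{-\rho/4}\,(3/2)^{\eta}&<1,\label{eq:eta}\\
 \gamma&\le\eta/2, & \theta(2\gamma)\,2^{-\eta}\,(3/2)^{2\gamma}&<1,\label{eq:gamma}\\
 \epsilon&\le\gamma/20, & \theta(20\epsilon)\,(3/4)^{\gamma/2}\,3^{10\epsilon}&<1.\label{eq:eps}
\end{align}
\end{subequations}
Put $L=\lceil2\epsilon^{-3}\rceil$ and $D=\lceil L^4/\epsilon\rceil$, and
assume $q>L$.

A direction $g$ is \emph{good} for a vertex if at most $\epsilon q$ of its
$g$-intervals are uncovered. Theorem~\ref{thm:directions} says that few
vertices have more than $D$ good directions. In the next two subsections, $\pi$
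is a fixed vertex with more than $D$ good directions.

\subsection{Heavy points, hubs and the choice of a direction}
For $z\in\Z_q$ let
\[
 A(z)=\{\,x\in\Z_q : (x,\,t-x-z,\,z)\text{ is tight}\,\}.
\]
Then $x\in A(z)$ if and only if $z\in A(x)$. A point $x$ is \emph{heavy} if
$|A(x)|>L$ or $|A(\bar x)|>L$, and \emph{light} otherwise. Let $H=\bar H$ be
the set of heavy points.

A point $z$ is a \emph{hub} if $z=0$ or if $A(z)$ contains more than $L^2$
light points. Every hub is heavy; for $z=0$ this holds because $A(0)=\Z_q$.
There are at most $qL$ pairs $(x,z)$ with $x$ light and $x\in A(z)$. So there
are at most $1+q/L\le1+\epsilon q$ hubs. A \emph{hub triple} is a tight triple
that has a hub among its entries.

A $g$-interval is \emph{irregular} if both its endpoints are light and both lie
in $A(z)$ for some $z$ that is not a hub. Thus, if an interval has light
endpoints and is not irregular, then the pivot of every link at this interval
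is a hub.

The next lemma is the only place where we need many directions.

\begin{lemma}\label{lem:direction}
There is a good direction $g$ with at most $\epsilon q$ irregular
$g$-intervals.
\end{lemma}

\begin{proof}
If $z$ is not a hub, then $A(z)$ contains at most $L^4$ ordered pairs $(x,x')$
of light points. Such a pair determines both $g=x'-x$ and the interval
$[x,x+g]$. So all directions together have at most $qL^4\le D\epsilon q$
irregular intervals, and there are more than $D$ good directions.
\end{proof}

We fix this direction, and ``interval'' now means $g$-interval.

\begin{lemma}\label{lem:core}
There is a core $S$ with $|S|\le20\epsilon q$ and the following properties.
\begin{enumerate}[\rm(i)]
\item $S$ contains every hub $z$, and every $x$ with $2x+z=t$ for a hub $z$.
\item $S$ contains both endpoints of every uncovered or irregular interval.
\item For every $x\in H\setminus S$ there is a tight triple $(x,y,z)$ or
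$(\bar x,y,z)$ with $y,z\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a random set $U\subseteq\Z_q$ by including each point independently with
probability $\epsilon$. If $|A(x)|>L$, the involution $y\mapsto\bar x-y$ splits
$A(x)$ into more than $L/2$ orbits of size at most two. Say that such an $x$ is
\emph{missed} if none of these orbits is contained in $U$. This has probability
at most $(1-\epsilon^2)^{L/2}\le\exp(-1/\epsilon)\le\epsilon$. Hence, for some
choice of $U$, the set $U$ and the missed points number at most $2\epsilon q$
together.

Add the at most $3(1+\epsilon q)$ points named in (i) and the at most
$4\epsilon q$ points named in (ii), and close the set under mirror images. The
result contains $S_0$, because $0$ is a hub. It satisfies (i)--(iii) and has at
most $18\epsilon q+6\le20\epsilon q$ elements.
\end{proof}

\subsection{Consequences of the covering}
Let $S^+=S\cup H$, which is again a core.

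\begin{lemma}\label{lem:rank}
The vectors $\e_T$ of the hub triples, together with the vectors $\e_x$ for
$x\in S^+$, span a subspace of $\R^n$ of codimension at most $|H|/2$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the graph on $\Z_q$, with loops allowed, in which $x$ and $y$
are adjacent if $(x,y,z)$ is a tight triple for some hub $z$. In particular,
$x$ is adjacent to $\bar x$. Call a component of $\Gamma$ \emph{free} if it is
bipartite and disjoint from $S^+$.

Let $p$ be orthogonal to the subspace, and put $\psi(x)=\langle\e_x,p\rangle$.
The function $\psi$ determines $p$. It vanishes on $S^+$ and satisfies
$\psi(x)+\psi(y)=0$ on every edge of $\Gamma$. So it vanishes outside the free
components, and on each free component it is determined by one value. It
therefore suffices to show that there are at most $|H|/2$ free components.

Let $X$ be a free component, with a proper coloring $\chi\colon X\to\{\pm1\}$.
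A \emph{flag} of $X$ is a pair $(x,\tau)\in X\times\{\pm1\}$. Its interval is
the one with endpoints $x$ and $x+\tau g$, and its \emph{sign} is
$\tau\chi(x)$. The flag is \emph{terminal} if $x+\tau g$ is heavy.

We claim that $X$ has a terminal flag of each sign $\kappa=\pm1$. Suppose that
it has none of sign $\kappa$, and let $\I$ be the nonempty set of intervals of
the flags of sign~$\kappa$. Each member of $\I$ has two light endpoints. It
also has an endpoint outside $S$, so it is covered and not irregular. Consider
a link at the interval of a flag $(x,\tau)$ of sign $\kappa$. It is given by
tight triples
\[
 (x,y,z)\quad\text{and}\quad(x+\tau g,\,y-\tau g,\,z),
\]
and its pivot $z$ must be a hub. Hence $y\in X$ and $\chi(y)=-\chi(x)$. The
interval at the other end of the link belongs to the flag $(y,-\tau)$, which
again has sign~$\kappa$. So $\I$ is closed under links. By
Lemma~\ref{lem:links}, one of these links has a pivot that is an endpoint of a
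member of $\I$. This pivot is both a hub and light, which is impossible. The
claim follows.

If $(x,\tau)$ is a terminal flag, then $(\bar x,-\tau)$ is another terminal
flag of the same sign, because $\bar x-\tau g$ is the mirror image of
$x+\tau g$. So every free component has at least four terminal flags. There are
only $2|H|$ pairs $(x,\tau)$ with $x+\tau g\in H$. Hence there are at most
$|H|/2$ free components.
\end{proof}

Call a point $x$ \emph{active} if $x\in A(z)$ for some hub $z\ne0$.

\begin{lemma}\label{lem:active}
Suppose that $x$ and $x'=x\pm g$ lie outside $S^+$. Then $x$ and $x'$ are both
active, or their mirror images are both active.
\end{lemma}

\begin{proof}
Let $I$ be the interval with endpoints $x$ and $x'$. Both $I$ and $\bar I$ have
light endpoints, are covered, and are not irregular. If all links at $I$ and
$\bar I$ had pivot $0$, then $\{I,\bar I\}$ would be closed under links. This
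contradicts Lemma~\ref{lem:links}, since $0$ is not an endpoint of $I$ or
$\bar I$. So one of these two intervals has a link with a nonzero pivot. That
pivot is a hub, and it makes both endpoints of the interval active.
\end{proof}

\subsection{Result: Few vertices have many good directions}

\begin{proof}[Proof of Theorem~\ref{thm:directions}]
There are at most $q\,6^{q/4}$ periodic vertices, and $6^{1/4}<2$. So let $\pi$
be a vertex that is not periodic and has more than $D$ good directions. Define
$g$, $H$, $S$ and $S^+$ as above. We distinguish four cases and show that each
occurs for at most $q\,c^q$ vertices, with an absolute constant $c<2$. This
proves the theorem.

\smallskip
\emph{Case 1: $|H|\ge\gamma q$.} We use the core $S$. For each pair
$\{x,\bar x\}\subseteq H\setminus S$, choose a triple as in
Lemma~\ref{lem:core}\,(iii). These triples have length $1$. They are
independent, since outside the coordinates of $S$ their vectors are signed unit
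vectors in different coordinates.

Add hub triples as long as independence can be preserved. The span of the
resulting family, together with the at most $|S|/2$ unit vectors that belong to
$S$, contains the subspace of Lemma~\ref{lem:rank}. So at most $(|H|+|S|)/2$
further tight triples complete a basis. Hub triples have length at most $2$.
The weight of the basis is therefore at most
\[
 2^{-(|H|-|S|)/2}\,(3/2)^{(|H|+|S|)/2}
 =(3/4)^{|H|/2}\,3^{|S|/2}
 \le\bigl((3/4)^{\gamma/2}\,3^{10\epsilon}\bigr)^q.
\]
Apply Lemma~\ref{lem:volume}\,(a) with $\xi=20\epsilon$, and
\eqref{eq:eps}.

\smallskip
In the remaining cases $|H|<\gamma q$, and so $|S^+|\le2\gamma q$. By
Lemma~\ref{lem:rank}, the hub triples alone span a subspace of codimension at
most $(|S^+|+|H|)/2\le2\gamma q$. We record the consequence.
\begin{enumerate}
\item[$(*)$] Every independent family of hub triples extends to a basis in
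which all but at most $2\gamma q$ triples are hub triples.
\end{enumerate}
Let $Y=\bar Y$ be the set of points $x\notin S^+$ such that $x$ and $\bar x$
are both active.

\smallskip
\emph{Case 2: $|H|<\gamma q$ and $|Y|\le\rho q$.} Take any basis as in $(*)$.
Let $S'$ be the smallest core that contains $S^+$, $Y$, and the entries of
those basis triples that are not hub triples. Then
\[
 |S'|\le2\gamma q+\rho q+12\gamma q\le2\rho q,
\]
and no basis triple has length $3$ with respect to $S'$.

Let $Z$ be the set of inactive points outside $S'$. Since $Y\subseteq S'$, we
have $Z\cup\bar Z=\Z_q\setminus S'$. A basis triple has a nonzero vector, so
$0$ is not one of its entries. Hence every entry outside $S'$ of a basis triple
is active, and does not lie in~$Z$.

Finally, let $x\in Z$ and $x'=x\pm g\notin S'$. By Lemma~\ref{lem:active}, the
mirror image of $x'$ is active. As $x'\notin Y$, it follows that $x'\in Z$. So
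$Z$ is a union of $g$-runs, and the basis is one-sided. Apply
Lemma~\ref{lem:volume}\,(b) with $\xi=2\rho$, and \eqref{eq:rho}.

\smallskip
In the last two cases $|H|<\gamma q$ and $|Y|>\rho q$. For every $x\in Y$,
choose a tight triple $T_x=(x,y_x,z_x)$ in which $z_x$ is a nonzero hub. Then
\begin{equation}\label{eq:nondeg}
 y_x\ne\bar x,\qquad y_x\ne x,\qquad y_{\bar x}\ne\overline{y_x}.
\end{equation}
The first relation holds because $z_x\ne0$, and the second by
Lemma~\ref{lem:core}\,(i). If the third failed, adding the equations of $T_x$
and $T_{\bar x}$ would give $\pi_{z_x}+\pi_{z_{\bar x}}=0$, and $\pi$ would be
periodic.

Let $Q_x$ consist of $x$, $y_x$, $y_{\bar x}$ and their mirror images. Choose a
maximal set $Y_0\subseteq Y$ such that the sets $Q_x$ for $x\in Y_0$ are
disjoint from each other and from~$S^+$.

\smallskip
\emph{Case 3: $|Y_0|\ge\eta q$.} We use the core $S^+$. For $x\in Y_0$, the
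triples $T_x$ and $T_{\bar x}$ are opposite. Outside the coordinates of $S^+$,
their vectors are $\e_x+\e_{y_x}$ and $-\e_x+\e_{y_{\bar x}}$. These two
vectors are linearly independent by \eqref{eq:nondeg}, and different points of
$Y_0$ use disjoint coordinates. So all $2|Y_0|$ triples are independent. By
$(*)$ they lie in a basis of weight at most $2^{-\eta q}(3/2)^{2\gamma q}$.
Apply Lemma~\ref{lem:volume}\,(a) with $\xi=2\gamma$, and \eqref{eq:gamma}.

\smallskip
\emph{Case 4: $|Y_0|<\eta q$.} We use the core
$S''=S^+\cup\bigcup_{x\in Y_0}Q_x$, which has at most $7\eta q$ elements. Let
$x\in Y\setminus S''$. By the maximality of $Y_0$, the set $Q_x$ meets $S''$.
So $y_x$ or $y_{\bar x}$ lies in $S''$, and $T_x$ or $T_{\bar x}$ has
length~$1$.

Choose one such triple for each pair $\{x,\bar x\}\subseteq Y\setminus S''$.
This gives at least $(\rho-7\eta)q/2\ge\rho q/4$ hub triples of length $1$,
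which are independent as in Case~1. By $(*)$ they lie in a basis of weight at
most $2^{-\rho q/4}(3/2)^{\eta q}$. Apply Lemma~\ref{lem:volume}\,(a) with
$\xi=7\eta$, and \eqref{eq:eta}.
\end{proof}

\section{Averaging over automorphisms}
\label{sec:average}

\subsection{Result: The survival rate tends to zero}
Let $\Ncov(q,f)$ be the number of vertices of $\Pif$ with at most $\epsilon q$
uncovered unit intervals. By Theorem~\ref{thm:covered}, $\Next\le\Ncov$. We
prove Theorem~\ref{thm:main} in the stronger form announced in the
introduction, with $\Ncov$ in place of $\Next$.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Start from $f=1/b$. Reduction maps the units of $\Z_q$ onto the units of
$\Z_b$. So, as $g$ runs through the directions, the right-hand side of $\pi^g$
takes each value $a/b$ with $\gcd(a,b)=1$ exactly $\varphi(q)/\varphi(b)$
times. In particular, the corresponding polytopes all have the same number $V$
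of vertices.

Count the pairs $(\pi,g)$ in which $\pi$ is a vertex for $f=1/b$ and $g$ is a
good direction for $\pi$. For large $q$, Theorems~\ref{thm:directions}
and~\ref{thm:count} give
\[
 \frac{\varphi(q)}{\varphi(b)}\sum_{a}\Ncov\Bigl(q,\frac ab\Bigr)
 \le DV+q\,(2-\delta)^q\le(D+1)V.
\]
Dividing by $\varphi(q)V$ proves the theorem for large $q$. The finitely many
remaining values of $q$ are absorbed by increasing $C$.

Part (1) of the corollary follows by keeping one term of the sum and using the
classical estimate $\varphi(q)=\Omega(q/\log\log q)$. For part (2), the theorem
gives the asserted inequality among the right-hand sides of each denominator
$b$, because $\Nver$ is constant on them. Now sum over~$b$.
\end{proof}

\subsection{Discussion}
The exceptional set in Theorem~\ref{thm:directions} cannot be omitted. If $q$
is even and $t$ is odd, the function $\pi_x=x\bmod2$ is fixed by every
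automorphism. Its interpolation has two slopes, so it is extreme in every
direction.

The constants in our proof are very large, and the bounds say nothing about the
range $q\le27$ explored in \cite{kz}. The averaging also has two limits. It
cannot give a rate better than $1/\varphi(q)$, and it controls an individual
$f$ only when many automorphisms fix $f$. For prime $q$, for example, we obtain
that the survival rates of all $q-1$ right-hand sides add up to at most $C$,
but we obtain no bound on $\nu(q,1/q)$ itself.

\begin{openquestion}
Is $\nu(q,f)$ exponentially small in $q$, uniformly in~$f$? By
Theorem~\ref{thm:count}, it would suffice to show that $\Next(q,f)\le c^q$ for
some constant $c<2$.
\end{openquestion}

\appendix
\section{Proofs of the lemmas in Section~\ref{sec:many}}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Each source of the ladder has two arcs. Subtracting their equations gives
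\[
 \pi_{a_d+1}-\pi_{a_d}=\pi_{d+1}-\pi_d\qquad(1\le d\le K-1)
\]
and, for $1\le d\le K-2$,
\[
 \pi_{a_{d+1}}-\pi_{a_d}=\pi_{8K}-\pi_{2K},\qquad
 \pi_{a_{d+1}+1}-\pi_{a_d+1}=\pi_{10K}-\pi_{4K}.
\]
Hence $\pi_{d+2}-2\pi_{d+1}+\pi_d=2\beta(\pi)$ for $1\le d\le K-2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Let $P=\{1,\dots,K\}\cup\{2K,4K,8K,10K\}$. Define a cost on $P$ by $c(d)=d^2$
for $d\le K$ and
\[
 c(2K)=c(4K)=c(8K)=100K^2,\qquad c(10K)=100K^2+2.
\]
Then $c(d)\ge d^2$ on all of $P$. We first find a potential $u$ on the sources
and sinks such that
\begin{equation}\label{eq:potential}
 u(y)-u(x)\le c(y-x)
\end{equation}
whenever $x$ is a source and $y$ is a sink in the same zone with $y-x\in P$,
with equality on all arcs.

On the ladder, put
\begin{gather*}
 u(a_d)=0,\qquad u(a_d+1)=2d+1,\qquad u(a_d-d)=-d^2,\\
 u(a_d-2K)=-100K^2,\qquad u(a_d+1-4K)=2d+1-100K^2.
\end{gather*}
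Equality holds on all arcs. Modulo $6K$, the difference from the source $a_d-d$
to any sink is $d$ or $d+1$. From $a_d-2K$ it is $2K$ or $2K+1$, and from
$a_d+1-4K$ it is $4K-1$ or $4K$. In each case exactly two elements of $P$ have
one of these residues, and they belong to the two arcs at that source. So
\eqref{eq:potential} imposes no further condition on the ladder.

On a staircase, each step of the path introduces one new source or sink. We can
therefore choose $u$ so that
\[
 s_{ij}:=(y_j-x_i)^2-u(y_j)+u(x_i)
\]
vanishes on the path. For $j<N$, let $h(j)$ be the index for which the path
steps from $(h(j),j)$ to $(h(j),j+1)$. Then, for every $i$,
\[
 s_{i,j+1}-s_{ij}=2\,(x_{h(j)}-x_i)(y_{j+1}-y_j).
\]
Fix $i$ and a point $(i,j_0)$ of the path. We have $h(j)\le i$ for $j<j_0$ and
$h(j)\ge i$ for $j\ge j_0$. So $j\mapsto s_{ij}$ is smallest at $j_0$, where it
is zero. Thus $s_{ij}\ge0$ for all $i,j$, and \eqref{eq:potential} follows from
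$c(d)\ge d^2$.

Now let $\lambda\ge0$. Put $\pi_0=0$ and
\[
 \pi_x=\begin{cases}
 0.3+\lambda c(x)&\text{if }x\in P,\\
 0.35+\lambda u(x)&\text{if $x$ is a source},\\
 0.65+\lambda u(x)&\text{if $x$ is a sink}.
 \end{cases}
\]
Define $\pi$ on the mirror images of these points and of $0$ by symmetry, and
let $\pi_x=\frac12$ elsewhere. The spacing of the zones makes this definition
consistent. All arc equations hold, and $\beta(\pi)=\lambda$. It remains to
check \eqref{eq:triple} for small $\lambda>0$.

Triples with an entry $0$ satisfy it by symmetry. Among the others, we need
only consider those whose values at $\lambda=0$ add up to at most $1$. Their
values are
\[
 (0.3,0.3,0.3),\qquad(0.3,0.3,0.35)\qquad\text{or}\qquad(0.3,0.35,0.35).
\]
The first type does not occur, because three elements of $P$ add up to at most
$30K<t$. The second does not occur, because its last entry would be within
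distance $20K<M$ of~$t$.

Let $(d,x,x')$ be of the third type, with $d\in P$. The points $x$ and
$x+d=\overline{x'}$ are at distance less than $M$, so they lie in the same zone
or in the mirror image of the same zone. Exchanging $x$ and $x'$ if necessary,
we may assume that they lie in a zone. Then $x$ is a source and $x+d$ is a
sink. By \eqref{eq:potential},
\[
 \pi_d+\pi_x+\pi_{x'}-1=\lambda\bigl(c(d)+u(x)-u(x+d)\bigr)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:distinct}]
Let $\pi\in F_\sigma\cap F_{\sigma'}$ with $\beta=\beta(\pi)>0$. By
Lemma~\ref{lem:quadratic},
\[
 \pi_d+\pi_{d'}-\pi_{d+d'}=\alpha_0-2\beta dd'\qquad(1\le d,d'\le K/2).
\]
This is nonnegative for $d=d'=K/2$, so it is positive when $d,d'<K/2$.

Suppose that the two patterns differ in Step 1. Then some point is a sink in
one and a source in the other. By \eqref{eq:short}, the two patterns together
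contain arcs $x\to x+d$ and $x+d\to x+d+d'$ with $0<d,d'<K/2$. Hence
\[
 \pi_{x+d+d'}=\pi_x+\pi_d+\pi_{d'}>\pi_x+\pi_{d+d'},
\]
which contradicts subadditivity.

So the patterns have the same sources and sinks. Suppose that their paths in
some zone separate at $(i,j)$. Write
$\Delta_{ij}=\pi_{x_i}+\pi_{y_j-x_i}-\pi_{y_j}$, and similarly for other
indices. Then $\Delta_{ij}=\Delta_{i+1,j}=\Delta_{i,j+1}=0$. The difference
$y_{j+1}-x_{i+1}$ lies between $y_j-x_{i+1}$ and $y_{j+1}-x_i$, so
Lemma~\ref{lem:quadratic} applies to all four differences. It gives
\begin{align*}
 \Delta_{i+1,j+1}
 &=\Delta_{i+1,j+1}+\Delta_{ij}-\Delta_{i+1,j}-\Delta_{i,j+1}\\
 &=-2\beta\,(x_{i+1}-x_i)(y_{j+1}-y_j)<0,
\end{align*}
which again contradicts subadditivity. Hence $\sigma=\sigma'$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{bcdp} A.~Basu, M.~Conforti, M.~Di~Summa, and J.~Paat, \emph{Extreme
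functions with an arbitrary number of slopes}, Math. Program. \textbf{172}
(2018); arXiv:1701.06700.

\bibitem{bhk} A.~Basu, R.~Hildebrand, and M.~K\"oppe, \emph{Equivariant
perturbation in Gomory and Johnson's infinite group problem. I. The
one-dimensional case}, Math. Oper. Res. \textbf{40} (2015), 105--129;
arXiv:1206.2079.

\bibitem{bhm} A.~Basu, R.~Hildebrand, and M.~Molinaro, \emph{Minimal
cut-generating functions are nearly extreme}, Math. Program. \textbf{172}
(2018); arXiv:1701.06698.

\bibitem{bdehn} N.~Bonifas, M.~Di~Summa, F.~Eisenbrand, N.~H\"ahnle, and
M.~Niemeier, \emph{On sub-determinants and the diameter of polyhedra}, Discrete
Comput. Geom. \textbf{52} (2014), 102--115.

\bibitem{bmo} C.~Brower, J.~McDonough, and C.~O'Neill, \emph{Numerical
semigroups, polyhedra, and posets IV: walking the faces of the Kunz cone},
arXiv:2401.06025.

\bibitem{drlm} S.~S. Dey, J.-P.~P. Richard, Y.~Li, and L.~A. Miller, \emph{On
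the extreme inequalities of infinite group problems}, Math. Program.
\textbf{121} (2010), 145--170.

\bibitem{ggp} I.~M. Gelfand, M.~I. Graev, and A.~Postnikov, \emph{Combinatorics
of hypergeometric functions associated with positive roots}, The
Arnold--Gelfand Mathematical Seminars, Birkh\"auser, 1997, pp.~205--221.

\bibitem{gom} R.~E. Gomory, \emph{Some polyhedra related to combinatorial
problems}, Linear Algebra Appl. \textbf{2} (1969), 451--558.

\bibitem{gj} R.~E. Gomory and E.~L. Johnson, \emph{Some continuous functions
related to corner polyhedra, I and II}, Math. Program. \textbf{3} (1972),
23--85 and 359--389.

\bibitem{gje} R.~E. Gomory, E.~L. Johnson, and L.~Evans, \emph{Corner polyhedra
and their connection with cutting planes}, Math. Program. \textbf{96} (2003),
321--339.

\bibitem{gp} J.~Gordon and F.~Petrov, \emph{Combinatorics of the Lipschitz
polytope}, Arnold Math. J. \textbf{3} (2017); arXiv:1608.06848.

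\bibitem{hoffman} A.~J. Hoffman, \emph{On simple linear programming problems},
Convexity, Proc. Sympos. Pure Math., vol.~7, Amer. Math. Soc., 1963,
pp.~317--327.

\bibitem{kz} M.~K\"oppe and Y.~Zhou, \emph{New computer-based search strategies
for extreme functions of the Gomory--Johnson infinite group problem}, Math.
Program. Comput. \textbf{9} (2017), 419--469; arXiv:1506.00017.

\bibitem{kzinject} M.~K\"oppe and Y.~Zhou, \emph{All cyclic group facets
inject}, arXiv:1807.09758.

\bibitem{sj} S.~Shim and E.~L. Johnson, \emph{Cyclic group blocking polyhedra},
Math. Program. \textbf{138} (2013), 273--307.

\bibitem{ziegler} G.~M. Ziegler, \emph{Lectures on $0/1$-polytopes},
Polytopes---Combinatorics and Computation, Birkh\"auser, 2000, pp.~1--41;
arXiv:math/9909177.

\end{thebibliography}
}

\end{document}
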